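# THE MODEL SELECTED BY SQUARE-ROOT LASSO: A NON-RANDOM ENVELOPE AND A UNIFORM ORACLE PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which regressors $\sqrt{\text{LASSO}}$ selects in a fixed-design nonparametric regression. The regression function is approximated by $s$ of $p$ regressors, and the sparse eigenvalues of the Gram matrix are bounded above and away from zero. We impose no irrepresentable condition and no lower bound on the coefficients.

First, at the usual pivotal penalty, the selected model lies with high probability inside one non-random set of $O(s)$ regressors. This holds for Gaussian noise when $p$ is large and $s\log p/n$ is small. Under stronger growth conditions it holds for bounded regressors and noise with $q>2$ moments. Consequently the noise term of OLS post $\sqrt{\text{LASSO}}$ is $O_P(\sigma\sqrt{s/n})$, with no factor $\log p$.

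Second, we draw independent random penalty loadings, which may tend to one slowly. With bounded regressors, four moments, $p\to\infty$ and $s\log^2p=O(n)$, the selected model differs from a noise-free model in only $o_P(s)$ regressors. Apart from $o_P(s)$ exceptions, uncorrected OLS confidence intervals for the projection coefficients behave as if the model had been fixed in advance. These statements are uniform in the regression function.

Finally, we show that best subset selection can fail to have such an envelope, that a common random penalty level cannot replace the loadings, and that the expected discrepancy of any sparse rate-optimal selection rule obeys a lower bound of the order we obtain.

## 1. Introduction

Consider the regression model
$$y_i=f(z_i)+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with fixed covariates $z_i$, unknown scale $\sigma$, and a dictionary of technical regressors $x_i=P(z_i)\in\mathbb R^p$. Write $\mathbb E_n$ for the average over $i$ and $\widehat Q(\beta)=\mathbb E_n[(y_i-x_i'\beta)^2]$. The $\sqrt{\text{LASSO}}$ estimator of Belloni, Chernozhukov and Wang [5, 6], with loadings $w_j\in[1,2]$, is
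$$\widehat\beta\in\arg\min_{\beta}\ \sqrt{\widehat Q(\beta)}+\frac\lambda n\sum_{j=1}^pw_j|\beta_j|.\tag{1.2}$$
The standard version has $w_j\equiv1$. The selected model is $\widehat T=\mathrm{supp}(\widehat\beta)$.

When $f$ is well approximated by a set $T$ of $s$ regressors, [6] shows that $|\widehat T|\lesssim s$. This leaves open where $\widehat T$ is. The analysis of least squares after selection therefore allows for every model of that size, and pays $\log p$ for each regressor selected outside $T$ [4, 6]. The payment disappears under perfect selection, $\widehat T=T$. But perfect selection needs an irrepresentable condition and well-separated coefficients [25, 26], and it is implausible in nonparametric problems. The resulting oracle property [13] is also not uniform in $f$ [18].

We show that one benefit of perfect selection survives without these conditions. The selected model need not be correct, but it depends very little on the noise. Throughout, we assume approximate sparsity and bounded sparse eigenvalues. There are three sets of results.

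The first concerns the unmodified estimator. There is a *non-random* set $T_+$, with $|T_+|\lesssim s$, that contains $\widehat T$ with high probability (Theorems 1 and 2). Thus all selections, right or wrong, come from a short list fixed before the noise is drawn. For Gaussian noise this holds in finite samples, when $p$ is large and $s\log p/n$ is small. For other noise laws it holds at the same penalty level, under moment, boundedness and growth conditions. It removes $\log p$ from the noise term of post-selection OLS and from the overfitting term of estimated instruments.

The second is an oracle property that is uniform in $f$ (Theorems 3 and 4). Draw the $w_j$ independently from $[1,1+\eta]$. Assume bounded regressors, four moments and $s\log^2p=O(n)$. Then $\widehat T$ differs from a model that does not depend on the noise in $O_P(s/(\eta\sqrt{\log p}))$ regressors. If $\eta\sqrt{\log p}\to\infty$, the number of classical OLS intervals that miss their projection targets is the same as for that fixed model, up to $o_P(s)$.

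The third consists of two counterexamples and a lower bound that delimit these results (Section 5).

The closest earlier work is by Zhao, Witten and Shojaie [27]. They show that LASSO selects the support of the noiseless LASSO under separation conditions on the noiseless solution, and deduce that classical inference is valid. Fadili, Malick and Peyré [12] locate the support inside an extended support for sufficiently small perturbations. Our results need neither separation nor small noise, and Remark 1 shows that $T_+$ is not the near-active set of the noiseless problem.

For comparisons of the LASSO with its population version and for sharp error bounds, see [15, 16, 24]. Gaussian calculus is applied to the size of the selected model in [2], and shrinkage is identified as a source of false discoveries in [21]. Inference after selection usually modifies the intervals, through simultaneity [1, 7, 28] or conditioning [17, 22]. Random loadings come from [19], and random thresholds are used to make algorithms reproducible in [14].

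## 2. Nonparametric Regression Model

Fix $c>1$ and $\alpha\in(0,1/2)$. We use the pivotal penalty level of [5, 6],
$$\lambda=\sqrt n\,\Lambda,\qquad \Lambda=c\,t_0,\qquad t_0=\Phi^{-1}(1-\alpha/2p).$$
Thus $\Lambda^2\sim2c^2\log p$ as $p\to\infty$. Put $\delta=(1-1/c)/5$, so that $t_0=(1-5\delta)\Lambda$. Write $f_i=f(z_i)$ and $\|\beta\|_{2,n}^2=\mathbb E_n[(x_i'\beta)^2]$.

**Condition ASM.** *In (1.1), $\sigma>0$ and the $\epsilon_i$ are i.i.d. with law $F_0$, mean zero and variance one. The regressors satisfy $\mathbb E_n[x_{ij}^2]=1$. For an integer $s\ge1$ there is a vector $\beta_0$ with support $T$ such that*
$$|T|\le s,\qquad \mathbb E_n[(f_i-x_i'\beta_0)^2]\le\sigma^2s\Lambda^2/n.$$

### 2.1. Conditions on the Gram Matrix

Fix $\kappa\ge1$. Let $\|\cdot\|$ denote the Euclidean norm.

**Condition SE($k$).** *For every $\beta$ with at most $k$ non-zero entries, $\kappa^{-1}\|\beta\|^2\le\|\beta\|_{2,n}^2\le\kappa\|\beta\|^2$.*

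### 2.2. Notation

For a model $J$, let $\widetilde\beta^J$ be the OLS estimator on $J$. Let $\beta^J$ be the vector of *projection coefficients*, which minimizes $\mathbb E_n[(f_i-x_i'\beta)^2]$ among vectors supported on $J$. This is the usual target of inference after selection [7, 17]. OLS post $\sqrt{\text{LASSO}}$ is $\widetilde\beta^{\widehat T}$.

We also use normalized units:
$$X=(x_{ij})/\sqrt n,\qquad F=(f_i)/\sigma,\qquad Y=F+\epsilon,\qquad b=\sqrt n\,\beta/\sigma.$$
The columns $X_j$ have unit length, $P_J$ projects onto the span of those in $J$, and $\|F-Xb_0\|\le\sqrt s\Lambda$. With $\|b\|_w=\sum_jw_j|b_j|$, problem (1.2) minimizes $\|Y-Xb\|+\Lambda\|b\|_w/\sqrt n$. The *LASSO at level $\mu$* minimizes
$$\tfrac12\|Y-Xb\|^2+\mu\|b\|_w.\tag{2.1}$$

Asymptotic statements hold along every sequence of designs and regression functions satisfying the stated conditions. They are therefore uniform over such classes. Implied constants depend only on the constants in those conditions.

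## 3. A Non-Random Envelope for the Selected Model

In this section the loadings are fixed.

### 3.1. Known Scale

The mechanism is easiest to see for LASSO with Gaussian noise and known $\sigma$. Here it needs no assumption on $X$ or $f$.

**Proposition 1 (Observable Envelope).** *Let $F_0=\Phi$. Let $J$ be the support and $r$ the residual of a LASSO solution at level $\Lambda$, and put $\widehat S=\{j:|X_j'r|\ge\Lambda w_j-2t_0\}$. There is a non-random set $S$ with*
$$P(J\subseteq S\subseteq\widehat S)\ge1-\alpha.$$
*Hence, with probability at least $1-\alpha-\gamma$, $\|P_J\epsilon\|^2$ is at most the $(1-\gamma)$-quantile of the $\chi^2$ law with $\mathrm{rank}(X_{\widehat S})$ degrees of freedom.*

The last assertion follows the logic of locally simultaneous inference [28], with a plausible set available in closed form.

### 3.2. The Envelope for $\sqrt{\text{LASSO}}$

Define
$$\nu=\delta/(18\kappa),\qquad m=\lceil s/\nu^2\rceil.$$

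**Theorem 1 (Finite-Sample Envelope).** *Assume ASM, SE($2m$) and $F_0=\Phi$. There is $C=C(c,\kappa)$ such that the following holds whenever $\Lambda\ge C$ and $n\ge Cs\Lambda^2$. There is a non-random set $T_+\supseteq T$ with $|T_+|\le2m$ and*
$$P(\widehat T\subseteq T_+)\ge1-\alpha-3e^{-n/C}.$$

The same penalty level works for non-Gaussian noise.

**Condition N.** *As $n\to\infty$, $p\to\infty$, $F_0$ is fixed, and one of the following holds.*

1. *$F_0=\Phi$ and $s\log p=o(n)$.*
2. *For constants $K$ and $q>2$, we have $|x_{ij}|\le K$, $E|\epsilon_1|^q<\infty$ and $s\log p=o(n^{1-2/q})$. In addition, either*
   - *(a) $s^2=o(n^{1-2/q}\log p)$, or*
   - *(b) $F_0$ has a density $\rho$ with $\int_t^\infty x\rho(x)\,dx\le K(1+t^2)\rho(t)$ for almost every $t$.*

Case (a) allows discrete noise. Case (b) includes standardized Student, Laplace, logistic, uniform and gamma laws.

**Theorem 2 (Envelope under Non-Gaussian Noise).** *Assume ASM, SE($2m$) and N. There are non-random sets $T_+\supseteq T$ with $|T_+|\le2m$ and $P(\widehat T\subseteq T_+)\to1$.*

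The set $T_+$ depends on $f$, $\sigma$, $F_0$, the design and the penalty. We do not know whether Theorem 2 holds with both (a) and (b) dropped.

**Remark 1.** A regressor can be selected with probability tending to one although it is orthogonal to the noiseless residual. Let $e_0,\dots,e_{2k}$ be orthonormal. Take the columns $e_1,\dots,e_{2k}$ and
$$X_0=\frac{\sum_{j=1}^ke_j-\sum_{j>k}e_j}{2\sqrt k}+\frac{e_0}{\sqrt2},\qquad\text{with}\qquad F=3\Lambda\sum_{j=1}^ke_j+\Lambda\sum_{j>k}e_j.$$
At level $\Lambda$ with $w\equiv1$, the noiseless LASSO residual is $\Lambda\sum_{j\ge1}e_j$, which is orthogonal to $X_0$. With Gaussian noise, the residual $r$ of the LASSO without $X_0$ satisfies, with probability tending to one,
$$X_0'r=\frac1{2\sqrt k}\sum_{j>k}(e_j'\epsilon)_-+\frac{e_0'\epsilon}{\sqrt2}.$$
This is of order $\sqrt k\gg\Lambda$, so $X_0$ must enter.

### 3.3. OLS post $\sqrt{\text{LASSO}}$

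**Corollary 1 (Oracle Noise Term).** *Under the conditions of Theorem 2,*
$$\max_{J\subseteq\widehat T}\|\widetilde\beta^J-\beta^J\|_{2,n}=O_P(\sigma\sqrt{s/n}),$$
$$\mathbb E_n[(x_i'\widetilde\beta^{\widehat T}-f_i)^2]\le\mathbb E_n[(x_i'\widehat\beta-f_i)^2]+O_P(\sigma^2s/n).$$

The corresponding noise term in [6, Theorem 10] is of order $\sigma\sqrt{(s+|\widehat T\setminus T|\log p)/n}$. Corollary 1 shows that $\log p$ enters the loss only through the approximation error of the selected model. That error may still be of order $\sigma\sqrt{s\log p/n}$.

**Corollary 2 (Estimated Instruments).** *Assume also $E\epsilon_1^4<\infty$ and $s\log^2p=O(n)$. Let $v_1,\dots,v_n$ be uncorrelated, with mean zero and variance at most one. They may depend arbitrarily on $\epsilon$. Then*
$$\sqrt n\,\mathbb E_n[v_i(x_i'\widehat\beta-f_i)]=\sigma\,O_P\Big(\sqrt{s\log p/n}+s/\sqrt n\Big).$$

This term must vanish when the fit is used as an instrument on the same sample. The usual bound for it is $s\log p/\sqrt n$, which leads to the condition $s^2\log^2p=o(n)$ in [3]. Under the assumptions above, $s^2=o(n)$ suffices, as it does for $s$ known instruments.

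## 4. A Uniform Oracle Property

**Condition R.** *As $n\to\infty$, $p\to\infty$ and SE($k_n$) holds with $k_n/s\to\infty$. For a constant $K$,*
$$|x_{ij}|\le K,\qquad E\epsilon_1^4\le K,\qquad s\log^2p\le Kn.$$
*The loadings are independent of the noise and i.i.d. uniform on $[1,1+\eta]$, where $\eta\le1$ and $\eta\sqrt{\log p}\to\infty$.*

Here $F_0$ may be discrete and may change with $n$. Let $T^\circ$ be the support of the noiseless LASSO,
$$\beta^\circ=\arg\min_\beta\ \mathbb E_n[(f_i-x_i'\beta)^2]+\frac{2\sigma\lambda}n\sum_jw_j|\beta_j|.$$
For large $n$ this minimizer is unique and $|T^\circ|\lesssim s$. The model $T^\circ$ is independent of the noise.

**Theorem 3 (Uniform Oracle Property).** *Assume ASM and R. There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that*
$$E\left[\Big(|\widehat T\triangle T^\circ|+\frac n{\sigma^2}\big\|(\widetilde\beta^{\widehat T}-\beta^{\widehat T})-(\widetilde\beta^{T^\circ}-\beta^{T^\circ})\big\|^2\Big)1_{\mathcal E_n}\right]\lesssim\frac s{\eta\sqrt{\log p}}.$$
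*In particular, $P(\widehat T=T^\circ)\to1$ if $s=o(\eta\sqrt{\log p})$.*

Thus the sampling error of OLS on the selected model equals that of OLS on a model chosen independently of the noise, up to $o_P(\sigma\sqrt{s/n})$.

Fix $\gamma\in(0,1)$ and put $z_\gamma=\Phi^{-1}(1-\gamma/2)$. Let $\widehat\sigma$ be any estimator with $\widehat\sigma/\sigma\to1$ in probability; $\widehat\sigma^2=\widehat Q(\widehat\beta)$ qualifies. The classical intervals for a model $J$ are
$$\widetilde\beta^J_j\pm z_\gamma\widehat\sigma\sqrt{\big[(\mathbb E_n[x_{iJ}x_{iJ}'])^{-1}\big]_{jj}/n},\qquad j\in J.$$
Let $\mathcal M(J)$ be the set of $j\in J$ whose interval misses $\beta^J_j$.

**Theorem 4 (Uncorrected Confidence Intervals).** *Assume ASM and R. Then $|\mathcal M(\widehat T)\triangle\mathcal M(T^\circ)|=o_P(s)$. If also $s\to\infty$, then*
$$|\mathcal M(\widehat T)|=\gamma|\widehat T|+o_P(s).$$

This is a statement about the selected coefficients collectively. It does not assert coverage for each one, and its error is measured relative to $s$. It gives $|\mathcal M(\widehat T)|/|\widehat T|\to\gamma$ in probability whenever $s\to\infty$ and $|\widehat T|\gtrsim s$ with probability tending to one.

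**Remark 2.** The last requirement holds for polynomially decaying coefficients, as in the simulations of [6]. Let $\sigma$ be fixed, $p\ge n$, and $f_i=x_i'\beta^*$, where the $k$th largest $|\beta^*_j|$ is of order $k^{-a}$, $a>1$. Splitting the tail of $\beta^*$ into blocks shows that ASM holds with its $s\asymp(n/\log p)^{1/(2a)}$ largest entries. Lemma 3 below gives $\|\widehat\beta-\beta_0\|^2\lesssim s^{1-2a}$ with probability tending to one. A vector with $o(s)$ non-zero entries cannot be this accurate.

## 5. Limits of the Results

In this section the noise is Gaussian and $\sigma$ is known. First, the envelope does not follow from sparsity and good conditioning alone.

**Theorem 5 (Best Subset Selection).** *Let $s=2^d\to\infty$, $H\to\infty$, $H=o(s)$ and $n\ge sH$. There are designs with $p\asymp sH$ and all Gram eigenvalues in $[1/9,9]$, and $s$-sparse regression functions, with the following property. The support $\widehat T_0$ of the minimizer of $\widehat Q(\beta)+\sigma^2H^2\|\beta\|_0/n$ satisfies $P(\widehat T_0\subseteq S)\to0$ for all non-random sets with $|S|=o(sH)$.*

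This covers the standard choice $H\asymp\sqrt{\log p}$. Next, recall that $\sqrt{\text{LASSO}}$ with equal loadings and non-zero residual is a point on the ordinary LASSO path. Drawing that point at random does not give Theorem 4.

**Theorem 6 (A Common Penalty Level).** *Let $\gamma<1/3$, $p=s=3k\to\infty$, $n\ge p$ and $R\ge8\Lambda$. There are designs with Gram eigenvalues in $[1/4,4]$ and regression functions for which, with probability tending to one, LASSO with $w\equiv1$ selects the same model $J$ at every level $\mu\in[\Lambda/2,R/2]$, and*
$$|\mathcal M(J)|\ge\gamma|J|+\gamma(1-3\gamma)s/7.$$

Finally, when $p$ is a large multiple of $s^2$, no sparse rate-optimal rule has worst-case expected discrepancy of smaller order than the bound of Theorem 3 with $\eta=1$.

**Theorem 7 (Lower Bound for All Selection Rules).** *Consider an orthonormal design with $p\ge9As^2$, where $A\ge1$. Let $J=J(y,w)$ be any selection rule with external randomization $w$. Suppose that for every $s$-sparse $f$,*
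$$E|J|\le As,\qquad E\,\mathbb E_n[(f_i-x_i'\beta^J)^2]\le A\sigma^2s\log p/n.$$
*Then, for any measurable family of sets $J^\circ(f,w)$,*
$$\sup_{f\ s\text{-sparse}}E|J\triangle J^\circ(f,w)|\ge\frac s{112\sqrt{A\log p}}.$$

## Appendix A. Probability Inequalities

We use Bernstein's inequality and the following standard facts. The first two are in [10] and the third is in [23].

**(P1)** If $G$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}\,G\le1$ and $P(G>\mathrm{med}\,G+t)\le1-\Phi(t)$ for $t\ge0$. In particular, $\mathrm{med}\,G\le EG+1$.

**(P2)** Entropy is subadditive over independent coordinates, and $E[UZ]\le\mathrm{Ent}(Z)+EZ\log Ee^U$ for $Z\ge0$. If $\mathrm{Ent}(e^{\theta G})\le\frac12v\theta^2Ee^{\theta G}$ on $[0,\theta_0]$, then $\log Ee^{\theta(G-EG)}\le v\theta^2/2$ there.

**(P3)** Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$ and $\|\sum_iEA_i\|\le v$. For $\vartheta>0$,
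$$\log E\exp\Big(\vartheta\Big\|\sum_iA_i\Big\|\Big)\le\log d+v(e^{\vartheta R}-1)/R.$$

The next lemma gives the Gaussian constant for Lipschitz functions that need not be convex. Part (b) adapts the method of Bobkov and Ledoux [9].

**Lemma 1.** *Let $\epsilon_i$ be i.i.d. in $[-M,M]$ with variance at most $1+o(1)$. Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $d\le p$, with $\|P_Ve_i\|^2\le h$ for all coordinate vectors $e_i$. Suppose $p\to\infty$ and $\zeta:=M\Lambda\sqrt h\to0$. Assume either*

*(a) $M^2hd=o(\Lambda^2)$, or*

*(b) $\mathrm{Var}\,g(\epsilon_1)\le E[\tau(\epsilon_1)g'(\epsilon_1)^2]$ for all smooth $g$, where $0\le\tau\lesssim M^2$ and $E\tau(\epsilon_1)\le1+o(1)$.*

*Then, for fixed $a\in(0,1)$, uniformly over such $V$ and over 1-Lipschitz $G$ with $G(x)=G(P_Vx)$,*
$$P\big(G(\epsilon)>EG(\epsilon)+a\Lambda\big)\le\exp\{-(1-o(1))a^2\Lambda^2/2\}.$$

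*Proof.* By mollification we may take $G$ smooth. Its gradient lies in the unit ball of $V$, so $|\partial_iG|\le\sqrt h$. For $0\le\theta\le\Lambda$, the oscillation of $\theta G$ in one coordinate is therefore at most $2\zeta$.

Let $g$ have oscillation at most $2\zeta$, and let $\mathrm{Var}_t$ denote variance under the law tilted by $e^{tg}$. Then
$$\frac{\mathrm{Ent}(e^g)}{Ee^g}=\int_0^1t\,\mathrm{Var}_t(g)\,dt\le\tfrac12e^{2\zeta}\mathrm{Var}(g).$$
Writing $\mathrm{Var}^{(i)}$ for variance in coordinate $i$, subadditivity gives
$$\mathrm{Ent}(e^{\theta G})\le\tfrac12e^{2\zeta}\theta^2E\Big[e^{\theta G}\sum_i\mathrm{Var}^{(i)}G\Big].\tag{A.1}$$

*Case (a).* Choose $\varrho$ with $M\sqrt h\ll\varrho\ll\Lambda/\sqrt d$. Put $G_\varrho(x)=E_gG(x+\varrho g)$, where $g$ is standard Gaussian in $V$. Then $|G_\varrho-G|\le\varrho\sqrt d=o(\Lambda)$. For $|t|\le2M$, a Gaussian change of measure and Cauchy–Schwarz give
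$$|\partial_iG_\varrho(x+te_i)|^2\le e^{4M^2h/\varrho^2}E_g[\partial_iG(x+\varrho g)^2].$$
The variance of a Lipschitz function of $\epsilon_i$ is at most its squared Lipschitz constant times $\mathrm{Var}\,\epsilon_i$. Summing over $i$ shows that $\sum_i\mathrm{Var}^{(i)}G_\varrho\le1+o(1)$ at every point of $[-M,M]^n$. Apply (A.1) to $G_\varrho$, then (P2) and Chernoff's bound.

*Case (b).* Let $N=\|\sum_i\tau(\epsilon_i)P_Ve_ie_i'P_V\|$. Since $\nabla G\in V$, we have $\sum_i\tau(\epsilon_i)(\partial_iG)^2\le N$. Using the oscillation bound once more in (A.1),
$$\mathrm{Ent}(e^{\theta G})\le\tfrac12e^{4\zeta}\theta^2E[Ne^{\theta G}].$$
Take $\vartheta=\Lambda^2/\zeta$. By (P3) with $R\asymp M^2h$, we have $\vartheta^{-1}\log Ee^{\vartheta N}\le1+o(1)$. Hence, by (P2),
$$E[Ne^{\theta G}]\le\vartheta^{-1}\mathrm{Ent}(e^{\theta G})+(1+o(1))Ee^{\theta G}.$$
Since $\theta^2/\vartheta\le\zeta$, the entropy term can be absorbed on the left. Conclude as in case (a). ∎

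## Appendix B. Technical Lemmas

Let $b$ minimize (2.1) over a closed convex set $\mathcal B$, with residual $r=Y-Xb$. The optimality condition is
$$r'X(\bar b-b)\le\mu(\|\bar b\|_w-\|b\|_w)\qquad\text{for all }\bar b\in\mathcal B.\tag{B.1}$$
Adding (B.1) for two responses at the same level gives
$$\|r-\bar r\|^2+\|X(b-\bar b)\|^2\le\|Y-\bar Y\|^2.\tag{B.2}$$
So the residual is unique, and both the residual and the fit are 1-Lipschitz in $Y$. By compactness the residual is also continuous in $\mu>0$.

**Lemma 2 (From LASSO to $\sqrt{\text{LASSO}}$).** *Let $b$ be an unconstrained LASSO solution at a level satisfying $\mu=\Lambda\|r\|/\sqrt n>0$. Put $J=\{j:|X_j'r|=\mu w_j\}$. If SE($|J|$) holds and $4\kappa|J|\Lambda^2<n$, then $b$ is the unique $\sqrt{\text{LASSO}}$ solution.*

*Proof.* Let $a=r/\|r\|$. For every $\bar b$,
$$\|Y-X\bar b\|+\frac{\Lambda}{\sqrt n}\|\bar b\|_w\ge a'Y+\sum_j\Big(\frac{\Lambda}{\sqrt n}w_j|\bar b_j|-\bar b_jX_j'a\Big)\ge a'Y,$$
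with equality at $b$. Equality forces $\mathrm{supp}(\bar b)\subseteq J$ and makes $X(\bar b-b)$ a multiple of $r$. But $\|P_Jr\|^2\le4\kappa|J|\mu^2<\|r\|^2$, so that multiple is zero. Hence $\bar b=b$. ∎

The next lemma is standard; see [4, 8].

**Lemma 3 (Rate and Sparsity).** *Assume ASM and SE($k_n$) with $k_n/s\to\infty$. Let $b$ solve (2.1) with $\mu\in[\Lambda/2,2\Lambda]$, for any noise vector with $\|X'\epsilon\|_\infty\le(1-\delta)\mu$. Put $\Delta=F-Xb$. For large $n$,*
$$\|\Delta\|\lesssim\sqrt s\Lambda,\qquad\|b-b_0\|_1\lesssim s\Lambda,\qquad\#\{j:|X_j'\Delta|\ge\delta\mu\}\lesssim s.$$
*The last set contains $\{j:|X_j'r|=\mu w_j\}$. In particular, $b$ is unique and $\|b-b_0\|\lesssim\sqrt s\Lambda$.*

*Proof.* Let $a=b-b_0$. Taking $\bar b=b_0$ in (B.1) gives
$$\|Xa\|^2+\delta\mu\|a_{T^c}\|_1\le\sqrt s\Lambda\|Xa\|+3\mu\sqrt s\|a_T\|.$$
Splitting $a_{T^c}$ into blocks of size $k=k_n-s$ in decreasing order of magnitude gives
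$$\|a_T\|\le\sqrt\kappa\|Xa\|+\kappa\|a_{T^c}\|_1/\sqrt k.$$
Since $k/s\to\infty$, the first two bounds follow. The third follows from $\|X_J'\Delta\|^2\le\kappa\|\Delta\|^2$ for $|J|\le k_n$. The remaining assertions follow from $r=\epsilon+\Delta$ and SE. ∎

## Appendix C. Proofs of Section 3

**Proof of Proposition 1.** By (B.2), $X_j'r$ is 1-Lipschitz in $\epsilon$. Let $a_j$ be its median. By (P1), $|X_j'r-a_j|\le t_0$ for all $j$ with probability at least $1-\alpha$. Take $S=\{j:|a_j|\ge\Lambda w_j-t_0\}$. The last claim holds because $\|P_S\epsilon\|^2$ has the $\chi^2$ law with $\mathrm{rank}(X_S)$ degrees of freedom. ∎

**Proof of Theorem 1.** We construct a restricted problem whose expected scores determine its own restriction.

*Step 1 (Restricted problems).* Put $t=\delta\Lambda$ and $I=[(1-\nu)\Lambda,(1+\nu)\Lambda]$. Define the compact convex set
$$\mathcal U=\{u\in[0,\infty)^p:\ \|u_J\|\le t\sqrt m\ \text{ whenever }|J|\le m\}.$$
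Each $u\in\mathcal U$ has fewer than $m$ entries above $t$. Thus $S(u)=T\cup\{j:u_j>t\}$ has fewer than $2m$ elements.

Let $\omega:[0,\infty)\to[0,\infty]$ be continuous, zero on $[0,t]$ and infinite on $[2t,\infty)$. For $\mu\in I$, let $b(u,\mu,\epsilon)$ minimize (2.1) over
$$\mathcal B(u)=\{b:|b_j|\le\omega(u_j)\text{ for all }j\notin T\}.$$
By SE the minimizer is unique. It depends on $\epsilon$ only through $P_{S(u)}\epsilon$.

It is also jointly continuous. Indeed, minimizers are locally bounded, and their limits are feasible. Any feasible point of a limiting problem is the limit of its coordinatewise truncations to the approximating boxes. Hence every limit point is the unique minimizer.

Write $\Delta(u,\mu,\epsilon)=F-Xb(u,\mu,\epsilon)$. Since $b_0\in\mathcal B(u)$, (B.1) and SE give
$$\|X(b-b_0)\|\le\|P_{S(u)}\epsilon\|+\sqrt s\Lambda+2\mu\sqrt{\kappa s}.$$
Therefore
$$\|\Delta(u,\mu,\epsilon)\|\le\|P_{S(u)}\epsilon\|+6\Lambda\sqrt{\kappa s}.\tag{C.1}$$
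Adding (B.1) at two levels gives $\|X(b-\bar b)\|^2\le2|\mu-\bar\mu|\,\|b-\bar b\|_1$. Therefore
$$\|\Delta(u,\mu,\epsilon)-\Delta(u,\bar\mu,\epsilon)\|\le3\sqrt{\kappa m}\,|\mu-\bar\mu|.\tag{C.2}$$

*Step 2 (A fixed point).* Define
$$\Psi_j(u)=E\max_{\mu\in I}|X_j'\Delta(u,\mu,\epsilon)|.$$
The map $\Psi$ is continuous by (C.1) and dominated convergence. Bound each maximum by its value at $\Lambda$ plus $\int_I|X_j'\partial_\mu\Delta|\,d\mu$. For $|J|\le m$, Minkowski's inequality, SE, (C.1) and (C.2) then yield
$$\|\Psi_J(u)\|\le\sqrt\kappa\Big(E\|P_{S(u)}\epsilon\|+6\Lambda\sqrt{\kappa s}+6\nu\Lambda\sqrt{\kappa m}\Big).$$
We have $E\|P_{S(u)}\epsilon\|\le2\sqrt m$ and $\sqrt s\le\nu\sqrt m$. So, provided $\Lambda\ge6\kappa/\delta$,
$$\|\Psi_J(u)\|\le\kappa\sqrt m\,(2+12\nu\Lambda)\le t\sqrt m.$$
Thus $\Psi$ maps $\mathcal U$ into itself. Brouwer's theorem gives a non-random $u=\Psi(u)$. Fix it and set $T_+=S(u)$.

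*Step 3 (The restriction does not bind).* Put $Z_j(\mu)=X_j'(\epsilon+\Delta(u,\mu,\epsilon))$ and
$$G_j^\pm(\epsilon)=\max_{\mu\in I}\pm Z_j(\mu).$$
By (B.2), $G_j^\pm$ is 1-Lipschitz. It depends only on $P_{T_+\cup\{j\}}\epsilon$, and $EG_j^\pm\le u_j$. By (P1), with probability at least $1-\alpha$ all $2p$ functions satisfy $G_j^\pm\le u_j+1+t_0$. In particular,
$$|Z_j(\mu)|\le u_j+(1-4\delta)\Lambda\qquad\text{for all }j\text{ and }\mu\in I.\tag{C.3}$$

Suppose (C.3) holds. If $j\in T$ or $u_j\ge2t$, coordinate $j$ is unconstrained and satisfies the LASSO optimality condition. Otherwise $|Z_j(\mu)|<(1-2\delta)\Lambda<\mu w_j$. In that case $b_j=0$, since moving a non-zero $b_j$ towards zero would be feasible and would lower the objective. So the LASSO optimality condition holds for this coordinate too, with strict inequality.

Hence $b(u,\mu,\epsilon)$ solves the unconstrained LASSO for every $\mu\in I$, and $|Z_j(\mu)|=\mu w_j$ is possible only for $j\in T_+$.

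*Step 4 (The unknown scale).* Choose $C$ large enough that $6\Lambda\sqrt{\kappa s}\le\nu\sqrt n/3$ and that, with probability at least $1-3e^{-n/C}$,
$$\big|\|\epsilon\|-\sqrt n\big|\le\nu\sqrt n/3,\qquad\|P_{T_+}\epsilon\|\le\nu\sqrt n/3.\tag{C.4}$$
By (C.1), the continuous map $\mu\mapsto\Lambda\|\epsilon+\Delta(u,\mu,\epsilon)\|/\sqrt n$ then sends $I$ into itself. Let $\widehat\mu$ be a fixed point. By Step 3 and Lemma 2, $b(u,\widehat\mu,\epsilon)$ is the unique $\sqrt{\text{LASSO}}$ solution. It is supported in $T_+$. ∎

**Proof of Theorem 2.** Put $a=1-4.5\delta$. Since $ac>1$,
$$\exp\{-(1-o(1))a^2\Lambda^2/2\}=o(1/p).\tag{C.5}$$
In the Gaussian case, (P1) and (C.5) show that (C.3) has probability tending to one.

Otherwise let $M=n^{1/q}$. The event $\max_i|\epsilon_i|\le M$ has probability tending to one, so we may work under the law conditioned on it. The coordinates remain i.i.d., their variance is $1+o(1)$, and $\|E\epsilon\|=O(\sqrt nM^{1-q})=o(1)$.

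Steps 1 and 2 apply under this law and give $EG_j^\pm\le u_j+o(1)$. The event (C.4) has probability tending to one, by the law of large numbers and Markov's inequality.

For (C.3), apply Lemma 1 to the span of the columns in $T_+\cup\{j\}$. By SE we can take $d=\min(2m,p)$ and $h=2\kappa K^2m/n$. Then $\zeta\to0$, and case (a) of Condition N gives hypothesis (a).

In case (b), define $\tau$ by $\tau(t)\rho(t)=\int_t^\infty x\rho(x)\,dx$. Then $\int\tau\rho=1$ and $\tau\le2KM^2$ on $[-M,M]$. Following [11], Cauchy–Schwarz and Fubini's theorem give, under the conditioned law,
$$\mathrm{Var}\,g(\epsilon_1)\le E(g(\epsilon_1)-g(0))^2\le E\Big[\epsilon_1\int_0^{\epsilon_1}g'(x)^2dx\Big]\le E[\tau(\epsilon_1)g'(\epsilon_1)^2].$$
This is hypothesis (b). In either case, Lemma 1, (C.5) and a union bound give (C.3) with probability tending to one. The rest of Steps 3 and 4 is deterministic. ∎

**Proof of Corollary 1.** For $J\subseteq T_+$,
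$$\|\widetilde\beta^J-\beta^J\|_{2,n}^2=\sigma^2\|P_J\epsilon\|^2/n\le\sigma^2\|P_{T_+}\epsilon\|^2/n,$$
and $E\|P_{T_+}\epsilon\|^2\le2m$. The second claim follows from Pythagoras' theorem and $\|(I-P_{\widehat T})F\|\le\|F-X\widehat b\|$. ∎

**Proof of Corollary 2.** Work on the event that $\widehat b=b(u,\widehat\mu,\epsilon)$. By (C.1),
$$\|Y-X\widehat b\|^2=\|\epsilon\|^2+2\epsilon'(F-Xb_0)+2(P_{T_+}\epsilon)'X(b_0-\widehat b)+\|F-X\widehat b\|^2=n+O_P(\sqrt n+s\Lambda^2).$$
Since $s\Lambda^4\lesssim n$, this gives $\widehat\mu-\Lambda=O_P(1/\Lambda)$.

The vector $\bar b=b(u,\Lambda,0)$ is non-random. By (B.2), (C.1) and (C.2), we have $\|X(\widehat b-\bar b)\|=O_P(\sqrt s)$ and $\|X\bar b-F\|\lesssim\sqrt s\Lambda$. Therefore
$$v'(X\widehat b-F)=v'(X\bar b-F)+(P_{T_+}v)'X(\widehat b-\bar b)=O_P(\sqrt s\Lambda+s).\qquad∎$$

## Appendix D. Proofs of Section 4

Let $b^\circ$ be the noiseless LASSO at level $\Lambda$, and put
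$$\Delta^\circ=F-Xb^\circ,\qquad Z^\circ=X'\Delta^\circ,\qquad S^\circ=\{j:|Z_j^\circ|\ge\delta\Lambda\}.$$
By Lemma 3 with zero noise, $b^\circ$ is unique, $T^\circ\subseteq S^\circ$ and $|S^\circ|\lesssim s$, for all loadings.

Write $P=P_{T^\circ}$ and $\Gamma=X'X$. Let $\theta^J$ be $(X_J'X_J)^{-1}X_J'\epsilon$, padded with zeros. Define margins $\rho_j$ and linear statistics $\xi_j$ by
$$(\rho_j,\xi_j)=\begin{cases}\big(|b_j^\circ|,\ \theta_j^{T^\circ}\big),&j\in T^\circ,\\[2pt]\big(\Lambda w_j-|Z_j^\circ|,\ X_j'(I-P)\epsilon\big),&j\notin T^\circ.\end{cases}$$

The next argument is in the spirit of the isolation lemma [20].

**Lemma 4 (Small Margins Are Rare).** *For all $t>0$, $E\,\#\{j\in S^\circ:\rho_j\le t\}\lesssim ts/(\eta\Lambda)$.*

*Proof.* Let $\Delta^{(j)}$ be the noiseless residual with column $j$ removed. Then $u_j=|X_j'\Delta^{(j)}|$ is independent of $w_j$.

If $u_j\le\Lambda w_j$, the reduced solution solves the full problem, and $\rho_j=\Lambda w_j-u_j$.

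Otherwise $j\in T^\circ$. The vector $\Delta^\circ$ is the residual of the reduced problem with response $F-X_jb_j^\circ$. By (B.2), $u_j-\Lambda w_j\le\|\Delta^{(j)}-\Delta^\circ\|\le\rho_j$.

In both cases $\rho_j\ge|u_j-\Lambda w_j|$, and $u_j\ge\Lambda/2$ implies $j\in S^\circ$. Thus, for $t\le\Lambda/2$,
$$\sum_jP(\rho_j\le t)\le\frac{2t}{\eta\Lambda}\sum_jP(u_j\ge\Lambda/2)\le\frac{2t}{\eta\Lambda}E|S^\circ|.$$
For larger $t$, use $|S^\circ|\lesssim s$. ∎

**Lemma 5 (Perturbation of the Support).** *Let $\widehat b$ be a LASSO solution at level $\mu$, with support $\widehat T$. Put $U=\widehat T\cup T^\circ$, $D=\widehat T\triangle T^\circ$ and $d=2|\mu-\Lambda|$. If SE($|U|$) holds, then*
$$|D|+\|\theta^{\widehat T}-\theta^{T^\circ}\|^2\lesssim W+d^2|U|,\qquad W=\sum_{j\in U}(1+\xi_j^2)\,1\{(1-\delta)\rho_j\le1+|\xi_j|\}.$$

*Proof.* For every $a$ supported on $U$, SE gives
$$\|a\|+\|(\Gamma a)_U\|\le2\sqrt\kappa\,\|Xa\|.\tag{D.1}$$

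*Step 1 (Linearization).* Put $a=\widehat b-b^\circ-\theta^{T^\circ}$, $\widehat Z=X'(Y-X\widehat b)$ and $v_j=(|\xi_j|-\rho_j)_+$. Then
$$\widehat Z_j=Z_j^\circ+\xi_j1\{j\notin T^\circ\}-(\Gamma a)_j.$$
We claim that, for $j\in U$,
$$a_j(\Gamma a)_j\le(v_j+d)\big(|a_j|+|(\Gamma a)_j|\big).\tag{D.2}$$

If $j\in\widehat T\setminus T^\circ$, then $a_j=\widehat b_j$ and $\mathrm{sign}(a_j)\widehat Z_j=\mu w_j$. Hence $\mathrm{sign}(a_j)(\Gamma a)_j\le|\xi_j|-\rho_j+d$, which gives (D.2).

If $j\in T^\circ$, assume by symmetry that $b_j^\circ>0$. Then $(\Gamma a)_j=\Lambda w_j-\widehat Z_j\ge-d$. If $(\Gamma a)_j\le d$, (D.2) is immediate. Otherwise $\widehat Z_j<\mu w_j$, so $\widehat b_j\le0$ and $a_j\le-\rho_j-\xi_j\le v_j$. Again (D.2) follows.

Put $g_j=|a_j|+|(\Gamma a)_j|+d$. Summing (D.2) and using (D.1) gives
$$\|g_U\|^2\lesssim\|v_U\|^2+d^2|U|\le W+d^2|U|.$$

*Step 2 (Changes of support).* If $j\in T^\circ\setminus\widehat T$, then $0=b_j^\circ+\xi_j+a_j$. If $j\in\widehat T\setminus T^\circ$, then $|\widehat Z_j|=\mu w_j$. In either case $\rho_j\le|\xi_j|+g_j$.

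So, for $j\in D$, either the indicator in $W$ equals one or $g_j\ge\delta\rho_j\ge\delta(1+|\xi_j|)$. Therefore
$$|D|+\|\xi_D\|^2\le W+\delta^{-2}\|g_U\|^2\lesssim W+d^2|U|.$$

*Step 3 (Least squares).* Let $k=\theta^{\widehat T}-\theta^{T^\circ}$. On $T^\circ\setminus\widehat T$ we have $k_j=-\xi_j$. On $\widehat T$ the normal equations give $(\Gamma k)_j=\xi_j1\{j\notin T^\circ\}$. Thus
$$\|Xk\|^2\le\|\xi_D\|\big(\|k\|+\|(\Gamma k)_U\|\big),$$
and (D.1) gives $\|k\|\lesssim\|\xi_D\|$. ∎

**Proof of Theorem 3.**

*Step 1 (Maximal scores).* Write $\epsilon=\epsilon^{(1)}+\epsilon^{(2)}$, where $\epsilon^{(1)}_i$ is $\epsilon_i1\{|\epsilon_i|\le\sqrt\Lambda\}$ minus its mean. Then
$$|\epsilon_i^{(1)}|\le2\sqrt\Lambda,\qquad\mathrm{Var}\,\epsilon_i^{(1)}\le1,\qquad\mathrm{Var}\,\epsilon_i^{(2)}\le K/\Lambda.$$
By SE, the diagonal entries of $P$ are $O(s/n)$. So the entries of $X_j$ and $(I-P)X_j$ are $O(\sqrt{s/n})=O(\Lambda^{-2})$. Conditionally on $w$, Bernstein's inequality and (C.5) bound all $|X_j'\epsilon^{(1)}|$ and $|X_j'(I-P)\epsilon^{(1)}|$ by $(1-4.5\delta)\Lambda$, with probability tending to one.

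Symmetrization and $|x_{ij}|\le K$ give $E\|X'\epsilon^{(2)}\|_\infty\lesssim\sqrt{(\log p)/\Lambda}=o(\Lambda)$. Hence, with probability tending to one,
$$\|X'\epsilon\|_\infty\le(1-4\delta)\Lambda,\qquad\max_{j\notin T^\circ}|\xi_j+X_j'P\epsilon^{(2)}|\le(1-4\delta)\Lambda.\tag{D.3}$$

*Step 2 (The effective level).* On (D.3), Lemma 3 applies whenever $|\mu-\Lambda|\le\delta\Lambda$. Uniformly over these levels,
$$\|r\|^2=\|\epsilon\|^2+2\epsilon'(F-Xb_0)-2\epsilon'X(b-b_0)+\|\Delta\|^2=n+O_P(\sqrt n+s\Lambda^2).$$
Since $s\Lambda^4\lesssim n$, we get $\Lambda\|r\|/\sqrt n=\Lambda+O_P(1/\Lambda)$. By continuity and Lemma 2, with probability tending to one $\sqrt{\text{LASSO}}$ is unique and equals the LASSO at a level $\widehat\mu$ with $|\widehat\mu-\Lambda|\le\Lambda^{-1/2}$. This also shows that $\widehat Q(\widehat\beta)/\sigma^2\to1$ in probability.

Let $\mathcal E_n$ be the intersection of this event with (D.3). On it, $|U|\lesssim s$ and $d^2|U|\lesssim s/\Lambda$. By Lemma 5 it remains to bound $E[W1_{\mathcal E_n}]$.

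*Step 3 (Indices in $S^\circ$).* Given $w$, each $\xi_j$ is a linear form in $\epsilon$ whose coefficient vector has norm at most $\sqrt\kappa$. Its fourth moment is therefore bounded. So its term in $W$ has conditional expectation $O(1/(1+\rho_j^2))$. By Lemma 4,
$$E\sum_{j\in S^\circ}\frac1{1+\rho_j^2}=\int_0^\infty\frac{2t}{(1+t^2)^2}\,E\#\{j\in S^\circ:\rho_j\le t\}\,dt\lesssim\frac s{\eta\Lambda}.$$

*Step 4 (Indices outside $S^\circ$).* Here $\rho_j\ge(1-\delta)\Lambda$. If $j$ contributes to $W$, then $1+|\xi_j|\ge(1-2\delta)\Lambda$. For large $n$, (D.3) then gives
$$|X_j'P\epsilon^{(2)}|\ge\delta\Lambda,\qquad1+|\xi_j|\le2|X_j'P\epsilon^{(2)}|/\delta.$$
By SE($|U|$), these terms sum to at most $4\kappa\delta^{-2}\|P\epsilon^{(2)}\|^2$. This has expectation $O(s/\Lambda)$. ∎

**Proof of Theorem 4.** Let $\Omega^J$ be $(X_J'X_J)^{-1}$, padded with zeros. For $j\in J$ we have $\Omega_{jj}^J\in[1/\kappa,\kappa]$, and $j\in\mathcal M(J)$ exactly when
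$$|\theta^J_j|>z_\gamma(\widehat\sigma/\sigma)\sqrt{\Omega^J_{jj}}.$$

If $J\subseteq J'$, then $\Omega^{J'}-\Omega^J$ is positive semidefinite, with rank at most $|J'\setminus J|$ and norm at most $\kappa$. Comparing both models with $\widehat T\cap T^\circ$ gives
$$\sum_j|\Omega_{jj}^{\widehat T}-\Omega_{jj}^{T^\circ}|\le\kappa|\widehat T\triangle T^\circ|=o_P(s).$$

For $j\in T^\circ$ put $t_j=\theta_j^{T^\circ}/\sqrt{\Omega_{jj}^{T^\circ}}$. Given $w$, this is a linear form in $\epsilon$ with variance one and coefficients $O(\sqrt{s/n})$. Lyapunov's theorem therefore applies uniformly to these variables and to pairs of them.

Fix a small $a>0$. By Theorem 3, all but $o_P(s)$ indices of $\widehat T\cup T^\circ$ belong to both models and satisfy
$$|\theta_j^{\widehat T}-\theta_j^{T^\circ}|+|\Omega_{jj}^{\widehat T}-\Omega_{jj}^{T^\circ}|\le a.$$
Suppose $|\widehat\sigma/\sigma-1|\le a$. For such indices, the statements $j\in\mathcal M(\widehat T)$, $j\in\mathcal M(T^\circ)$ and $|t_j|>z_\gamma$ agree unless $||t_j|-z_\gamma|\lesssim a$. The expected number of indices with this last property is $O(as)+o(s)$. Letting $a\downarrow0$ proves the first claim. It also gives $|\mathcal M(\widehat T)|=N+o_P(s)$, where $N=\#\{j\in T^\circ:|t_j|>z_\gamma\}$.

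We have $E[N\mid w]=\gamma|T^\circ|+o(s)$. The correlation matrix $R$ of the $t_j$ has norm at most $\kappa^2$, so $\sum_{j,k}|R_{jk}|\lesssim s^{3/2}$. For a bivariate Gaussian pair with correlation $R_{jk}$, indicators of its two coordinates have covariance at most $|R_{jk}|$. Thus $\mathrm{Var}(N\mid w)=O(s^{3/2})+o(s^2)$. Chebyshev's inequality completes the proof. ∎

## Appendix E. Proofs of Section 5

**Proof of Theorem 5.** Let $R=\lfloor H/100\rfloor$. Take orthonormal vectors $e_v$ and $e_{u,l}$, indexed by $v\in\mathbb F_2^d$, $u\in\mathbb F_2^d\setminus\{0\}$ and $1\le l\le R$. The columns are the $e_v$ and the spurious columns
$$X_{u,l}=R^{-1/2}g_u+(1-1/R)^{1/2}e_{u,l},\qquad g_u=s^{-1/2}\sum_v(-1)^{u\cdot v}e_v.$$
In this basis $X$ is block triangular, with diagonal blocks $I$ and $(1-1/R)^{1/2}I$ and an off-diagonal block of norm one. For $R\ge2$ its singular values lie in $[1/3,3]$.

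Set $F=H\sum_ve_v$ and $Y_v=e_v'Y$. With probability tending to one, $\sum_v|Y_v^2-H^2|\le2sH$. We compare values of $\|Y-Xb\|^2+H^2\|b\|_0$ after subtracting the constant $\|Y\|^2-\sum_vY_v^2$.

Every model without spurious columns costs at least $sH^2-2sH$. Fix $u\ne0$. The model $\{v:u\cdot v=1\}$ costs at most $sH^2+2sH$. For its residual $r$, the variable $X_{u,1}'r$ is Gaussian with mean $H\sqrt s/(2\sqrt R)$ and variance at most one. So, with probability tending to one, adding $X_{u,1}$ lowers the cost by at least $20sH-H^2$. Then $\widehat T_0$ must contain a spurious column.

The minimizer is almost surely unique. The group $GL_d(\mathbb F_2)$, together with permutations of $l$, acts by orthogonal maps that fix $F$ and permute the columns. It acts transitively on the spurious columns. Hence a spurious column drawn uniformly from $\widehat T_0$ is uniform on all $(s-1)R$ of them. It follows that
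$$P(\widehat T_0\subseteq S)\le o(1)+\frac{|S|}{(s-1)R}.\qquad∎$$

**Proof of Theorem 6.** Take $k$ mutually orthogonal copies of the block
$$X_1=e_1,\quad X_2=e_2,\quad X_3=\frac{e_1+e_2}2+\frac{e_3}{\sqrt2},\qquad F=R(e_1+e_2)-z_\gamma e_3.$$
Its Gram eigenvalues are $1$ and $1\pm1/\sqrt2$. With probability tending to one, all $3k$ noise coordinates in this basis are at most $\Lambda$ in absolute value. For every $\mu\in[\Lambda/2,R/2]$, the optimality conditions are then satisfied by
$$b_3=\sqrt2(\epsilon_3-z_\gamma)_+,\qquad b_j=Y_j-\mu-b_3/2>0\quad(j=1,2).$$

So the third column is selected exactly when $\epsilon_3>z_\gamma$. Its standardized OLS error is then $\epsilon_3$, and its interval misses. In the other blocks, each of the two intervals misses with probability $\gamma$.

The expected contribution of one block to $|\mathcal M(J)|-\gamma|J|$ is therefore at least
$$\frac\gamma2+2\gamma\Big(1-\frac\gamma2\Big)-\gamma\Big(2+\frac\gamma2\Big)=\frac{\gamma(1-3\gamma)}2.$$
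Apply the law of large numbers to the $s/3$ blocks. ∎

**Proof of Theorem 7.** Form $s$ disjoint blocks of $\lfloor p/s\rfloor\ge8As$ regressors, and let $H=7\sqrt{A\log p}$. In each block, independently, give one uniformly chosen regressor a normalized coefficient that is uniform on $[0,H]$.

Choose a block uniformly. Let $j$ be its chosen regressor and $\Theta$ its coefficient. Condition on everything except $\Theta$ and the noise, including $w$. Let $\pi(\theta)$ be the conditional probability that $j\in J$ when $\Theta=\theta$.

At $\theta=0$ the data do not depend on the position of $j$ in its block. Hence $E\pi(0)\le1/8$, and $P(\pi(0)\le1/4)\ge1/2$.

The approximation bound gives $E[\Theta^2(1-\pi(\Theta))]\le A\log p$. Therefore
$$P\Big(\max_{[0,H]}\pi<3/4\Big)\le\frac{12A\log p}{H^2}<\frac14.$$
So, with probability at least $1/4$, the function $\pi$ passes from at most $1/4$ to at least $3/4$.

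The total variation distance between Gaussian shifts shows that $\pi$ is $1/2$-Lipschitz. On the event just described, $\pi$ therefore lies in $[1/4,3/4]$ on a set of length at least one. For such $\theta$, the event $j\in J\triangle J^\circ$ has probability at least $1/4$, because $J^\circ$ does not depend on the noise.

Thus $P(j\in J\triangle J^\circ)\ge1/(16H)$. Summing over blocks, the prior average of $E|J\triangle J^\circ|$ is at least $s/(16H)$. ∎
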